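\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tp}{top}

\begin{document}

\begin{center}
{\LARGE\bf On the $\Theta(\log n)$ SDP Relaxation Ratio for Submodular\\[1mm] Box-Constrained Quadratic Programming}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
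\end{center}

\begin{abstract}
A semidefinite programming (SDP) relaxation of submodular box-constrained quadratic programming (BCQP) is tight exactly when it never overstates the covariances that variables in $[0,1]$ with given means and variances can jointly attain. Zhang and Wang showed that finitely many linear cuts cannot achieve this in dimension $n\ge4$. We ask by what factor the covariances can be overstated, and prove that the answer is $\Theta(\log n)$. The SDP with only the upper McCormick inequalities is always within a factor $9\log_2(4n)$. This gives a guarantee in every dimension for the covariance bound of Burer, Natarajan and Willemsen, and a deterministic rounding scheme for submodular BCQP. Conversely, a factor $\Omega(\log n)$ remains after adding any finite family of valid cuts, and at every finite level of the moment hierarchy. The constant in this lower bound depends neither on the number of cuts nor on the level. The rounding uses a binary search tree of scales, and the hard instances come from algebraic geometry codes.

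\vspace{2ex}
\noindent\textbf{Keywords:} submodular quadratic programming; semidefinite relaxation; covariance bounds; approximation ratio
\end{abstract}

\section{Introduction}

Submodular box-constrained quadratic programming (BCQP) is the problem
\begin{equation}\label{eq:qp}
\min_{x\in[0,1]^n}\ f(x):=x^\top Qx+c^\top x,\qquad Q_{ij}\le0\quad\forall i\ne j .
\end{equation}
Equivalently, one minimizes $L(x,X):=Q\bullet X+c^\top x$ over $\cM_n:=\mathrm{conv}\{(x,xx^\top):x\in[0,1]^n\}$. The basic SDP relaxation replaces $\cM_n$ by
\[
\cR_n^0:=\{(x,X)\in\R^n\times\mathbb S^n:\ X\succeq xx^\top,\ \ X_{ij}\le x_i\ \ \forall i,j\in[n]\}.
\]
\citet{BNW} proved that this relaxation is tight for $n\le3$ and gave a counterexample for $n=4$. \citet{ZW} then showed that no finite family of linear cuts restores tightness. On normalized instances they obtain an additive gap $\Omega(n/m^2)$ for $m$ general cuts, and $\Omega(n)$ for cuts valid on the Boolean quadric polytope (BQP). Their construction is guided by a criterion: a relaxation $\cR\supseteq\cM_n$ is tight on all instances of \eqref{eq:qp} if and only if
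\begin{equation}\label{eq:incl}
\cR\subseteq\cM_n+\cD_n,\qquad \cD_n:=\{(0,H):H_{ii}=0,\ H_{ij}\le0\ \ \forall i\ne j\}.
\end{equation}

The factor $n$ in these gaps comes from adding up copies of a four-dimensional instance. It does not tell us whether the inclusion \eqref{eq:incl} fails more severely in high dimension. The bound for general cuts also tends to zero as cuts are added. This suggests the following question.

\begin{quote}\centering
\emph{By what factor must an SDP relaxation be shrunk to fit inside $\cM_n+\cD_n$?\\ Is this factor bounded, or can sufficiently many cuts make it bounded?}
\end{quote}

The cone $\cD_n$ changes only the off-diagonal entries of the covariance matrix $\Sigma:=X-xx^\top$, so these are the entries that we shrink. For $K\ge1$ let $\mathcal T_K(x,X):=(x,X')$, where $X'_{ii}=X_{ii}$ and $X'_{ij}=x_ix_j+\Sigma_{ij}/K$ for $i\ne j$. The \emph{relaxation ratio} of $\cR$ is
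\[
\rho(\cR):=\inf\{K\ge1:\ \mathcal T_K(\cR)\subseteq\cM_n+\cD_n\}.
\]
By \eqref{eq:incl}, $\rho(\cR)=1$ means that $\cR$ is tight. In general, $\rho(\cR)$ is the worst-case approximation ratio of $\cR$ for a moment problem of \citet{BNW}: maximize a nonnegative combination of the covariances of variables in $[0,1]$ with given means and variances (Proposition~\ref{prop:equiv}).

We prove that if $\cR$ is obtained from $\cR_n^0$ by adding any finite family of valid cuts, and any finite level of the moment hierarchy, then
\begin{equation}\label{eq:main}
c_0\log_2 n\ \le\ \rho(\cR)\ \le\ 9\log_2(4n),
\end{equation}
where $c_0>0$ is an absolute constant. Thus both parts of the second question have a negative answer, and $\cR^0_n$ is optimal among all these relaxations up to a constant factor.

For the upper bound, we round a point of $\cR_n^0$ to a distribution on at most $4n+1$ points of the box. The rounding keeps the means, decreases no covariance, and multiplies each variance by $O(\log n)$. As a consequence, for every instance of \eqref{eq:qp} and every $(x,X)\in\cR_n^0$,
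\begin{equation}\label{eq:post}
\min_{[0,1]^n}f\ \le\ L(x,X)+9\log_2(4n)\sum_{i}\max\{Q_{ii},0\}\,(X_{ii}-x_i^2).
\end{equation}
If the means lie in $[\delta,1-\delta]$, the logarithmic factor can be replaced by $O(1+\log\log(1/\delta))$, whatever the dimension.

Large ratios therefore require means very close to $0$ or $1$. For the lower bound, we first show that near a vertex of the box, all the relaxations above accept a suitable rescaling of any positive definite moment matrix with positive entries. We then construct such a matrix whose covariances are too large by a factor $\Omega(\log n)$. The same point shows that the order of the factor in \eqref{eq:post} is optimal.

\section{Preliminaries and related literature}

\subsection{Preliminary concepts and results}

\noindent\textbf{Covariance bounds.} For a point $(x,X)$ we write $\Sigma=X-xx^\top$ and $\sigma_i=\sqrt{\Sigma_{ii}}$. Membership in $\cR_n^0$ is equivalent to
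\begin{equation}\label{eq:cov}
\Sigma\succeq0,\qquad \Sigma_{ij}\le x_i(1-x_j)\quad\forall i,j .
\end{equation}
Given $x\in[0,1]^n$, variances $\sigma_i^2\le x_i(1-x_i)$ and weights $A=(A_{ij})_{i<j}\ge0$, put
\[
C_{\cR}(x,\sigma,A):=\sup\Big\{\sum_{i<j}A_{ij}\Sigma_{ij}:\ (x,X)\in\cR,\ \ \Sigma_{ii}=\sigma_i^2\ \ \forall i\Big\}.
\]
The points of $\cM_n$ are the first and second moments of distributions on the box. Hence $C_{\cM_n}$ is the sharp covariance bound, and $C_\cR$ is its relaxation.

\begin{proposition}\label{prop:equiv}
Let $\cM_n\subseteq\cR\subseteq\cR^0_n$ and $K\ge1$. Then $\mathcal T_K(\cR)\subseteq\cM_n+\cD_n$ if and only if $C_\cR\le K\,C_{\cM_n}$ for all data $(x,\sigma,A)$.
\end{proposition}
\begin{proof}
Fix $(x,X)\in\cR$. The off-diagonal covariances of distributions on the box with means $x_i$ and variances $\sigma_i^2$ form a nonempty compact convex set. We have $\mathcal T_K(x,X)\in\cM_n+\cD_n$ exactly when some element of this set dominates $(\Sigma_{ij}/K)_{i<j}$ entrywise. By separation, this holds exactly when $\sum_{i<j}A_{ij}\Sigma_{ij}/K\le C_{\cM_n}(x,\sigma,A)$ for all $A\ge0$.
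\end{proof}

\noindent\textbf{Finite strengthenings.} The next definition covers cuts and moment hierarchies at once.

\begin{definition}\label{def:fin}
Let $\cG\subset\R[\xi_1,\dots,\xi_n]$ be a finite set of nonzero polynomials that are nonnegative on $[0,1]^n$, containing $1$ and all $\xi_i(1-\xi_j)$. For $r\ge1$, let $\cR_n(\cG,r)$ be the set of points $(\Lambda(\xi),\Lambda(\xi\xi^\top))$, where $\Lambda$ is a linear functional on polynomials with
\[
\Lambda(1)=1,\qquad \Lambda(g\pi^2)\ge0\quad\text{for all }g\in\cG\text{ and all polynomials }\pi\text{ of degree at most }r .
\]
A set $\cR$ is a \emph{finite strengthening} of $\cR_n^0$ if $\cR_n(\cG,r)\subseteq\cR\subseteq\cR_n^0$ for some $\cG$ and $r$.
\end{definition}

The size of $\cG$, the degrees of its members and the level $r$ may depend on $n$ arbitrarily. A valid linear cut $\ell(x,X)\ge0$ is enforced by putting $\ell(\xi,\xi\xi^\top)$ in $\cG$. So the definition covers $\cR_n^0$ itself, any finite family of linear cuts, and the family of all BQP valid cuts, since the BQP has finitely many facets. It also covers each level of the hierarchy of \citet{Las}, even with all products of the bound constraints included in $\cG$.

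\subsection{Related literature}

The basic relaxation is tight when $c\le0$ \citep{KK} and when $n\le3$ \citep{BNW}. The latter paper introduces the SDP covariance bound and proves it sharp for $n\le3$. \citet{Bach18} uses a weaker relaxation, with a semidefinite constraint for each pair of variables. The work closest to ours is \citet{ZW}, from which we take the criterion \eqref{eq:incl} and the idea of escaping a finite family of cuts near the boundary of the box. We know of no earlier bound on the growth of $\rho$.

Logarithmic ratios are familiar for quadratic forms with coefficients of both signs \citep{NRT,AMMN}. The mechanism here is different: all weights are nonnegative, and the difficulty lies in the choice of the marginal distributions. Our upper bound uses comonotone couplings, a standard tool for submodular functions \citep{Bach19}. Its logarithm is akin to that of triangular truncation \citep{KP}.

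Lemma~\ref{lem:vertex} is a moment version, for the box, of a result of \citet{DDGH}. They showed that a copositive matrix outside the lowest level of Parrilo's hierarchy can be diagonally scaled out of any fixed level. Appendix~\ref{app} uses two further known devices. One is a Riesz product kernel, as in \citet{Dru}. The other is testing a bilinear identity at a random point of a curve over a fixed finite field, which comes from work on algebraic and communication complexity \citep{CC,Rub}; see also the recent preprint arXiv:2612.17397. For point--line incidence over the integers, no constant-cost test exists \citep{GHRS}.

\section{An $O(\log n)$ ratio for the basic SDP relaxation}\label{sec:upper}

\subsection{Concave functions as random variables}

Let $\mathcal C$ be the cone of piecewise linear concave functions on $[0,1]$ that vanish at both ends, and let $U$ be uniform on $[0,1]$. For $G,H\in\mathcal C$, the variables $G'(U)$ and $H'(U)$ have mean zero and covariance $\ip GH:=\int_0^1G'H'$. The cone $\mathcal C$ is generated by the tents
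\[
T_s(t):=\min\{t/s,\ s(1-t)\},\qquad s>0,
\]
where $T_s$ peaks at $t_s=s^2/(1+s^2)$. Direct integration gives
\begin{equation}\label{eq:tent}
\ip G{T_s}=\frac{G(t_s)}{T_s(t_s)},\qquad \ip{T_s}{T_{s'}}=\min\Big\{\frac s{s'},\frac{s'}s\Big\}.
\end{equation}

\begin{lemma}\label{lem:tent}
\emph{(a)} If $G\le\hat G$ and $H\le\hat H$ all belong to $\mathcal C$, then $\ip GH\le\ip{\hat G}{\hat H}$.

\emph{(b)} If $G$ is the least concave majorant of finitely many tents $\gamma_lT_{s_l}$, with $\gamma_l\ge0$ and distinct $s_l$, then $\ip GG\le\sum_l\gamma_l^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:tent}, pairing with a tent is monotone, and hence so is pairing with any element of $\mathcal C$. This gives (a). In (b), $G=\sum_l\lambda_lT_{s_l}$ with $\lambda_l\ge0$, and $\lambda_l>0$ only if the graph of $G$ passes through the peak of $\gamma_lT_{s_l}$. For such $l$, \eqref{eq:tent} gives $\lambda_l\le\ip G{T_{s_l}}=\gamma_l$. Therefore $\ip GG=\sum_l\lambda_l\gamma_l\le\sum_l\gamma_l^2$.
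\end{proof}

Now fix $(x,X)\in\cR_n^0$. A coordinate with $\sigma_i=0$ has a zero row in $\Sigma$ and will be rounded to the constant $x_i$. We therefore assume that all $\sigma_i>0$. Then $x\in[\delta,1-\delta]^n$ for some $\delta\in(0,1/2]$. Define
\[
\Gamma_{ij}:=\frac{\Sigma_{ij}}{\sigma_i\sigma_j},\qquad
a_i:=\max\Big\{\frac{\sigma_i}{1-x_i},\sqrt\delta\Big\},\qquad
b_i:=\min\Big\{\frac{x_i}{\sigma_i},\frac1{\sqrt\delta}\Big\},\qquad I_i:=[a_i,b_i].
\]
The interval $I_i$ contains $\sqrt{x_i/(1-x_i)}$, because $\sigma_i^2\le x_i(1-x_i)$. It consists of scales at which the box leaves room for the full variance of coordinate $i$:
\begin{equation}\label{eq:room}
\sigma_iT_s(t)\le\min\{(1-x_i)t,\ x_i(1-t)\}\qquad\forall s\in I_i,\ t\in[0,1].
\end{equation}
If $b_i<a_j$, then $b_i<1/\sqrt\delta$ and $a_j>\sqrt\delta$, so $b_i=x_i/\sigma_i$ and $a_j=\sigma_j/(1-x_j)$. Thus \eqref{eq:cov} gives
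\begin{equation}\label{eq:decay}
\Gamma_{ij}\le b_i/a_j\qquad\text{whenever }b_i<a_j .
\end{equation}

\subsection{Choosing a common scale for each pair}

Let $k_i^-=\lfloor\log_2a_i\rfloor$, $k_i^+=\lfloor\log_2b_i\rfloor$ and $E=\{k_i^-,k_i^+:i\in[n]\}$, and put $J_i=E\cap[k_i^-,k_i^+]$. We have $|E|\le\min\{2n,\,2+\log_2(1/\delta)\}$. Hence
\begin{equation}\label{eq:h}
h:=\lceil\log_2(|E|+1)\rceil\ \le\ \min\big\{\log_2(4n),\ \lceil\log_2(3+\log_2(1/\delta))\rceil\big\}.
\end{equation}

\begin{lemma}\label{lem:tree}
There are weights $\mu_i:J_i\to[0,1]$ with $\mu_i(k_i^-)=\mu_i(k_i^+)=1$ and $\sum_k\mu_i(k)^2\le13h/3$, such that whenever $J_i\cap J_j\ne\emptyset$, some $k\in J_i\cap J_j$ satisfies $\mu_i(k)\mu_j(k)\ge\Gamma_{ij}$.
\end{lemma}
\begin{proof}
Arrange $E$ in a binary search tree with $h$ levels, and count each node as its own ancestor. For a nonempty interval $J$ of $E$, let $\tp(J)$ be the lowest common ancestor of its two endpoints. Then $\tp(J)\in J$, and $J$ lies in the subtree of $\tp(J)$. For $k\in J_i$ define
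\[
\mu_i(k):=\begin{cases}1,&\text{if $k$ is an ancestor of $k_i^-$ or of $k_i^+$},\\
\max\big(\{0\}\cup\{\Gamma_{ij}:\tp(J_j)=k\}\big),&\text{otherwise.}\end{cases}
\]
Suppose that $J=J_i\cap J_j$ is nonempty, and let $k=\tp(J)$. If $J$ takes one endpoint from $J_i$ and the other from $J_j$, then $\mu_i(k)=\mu_j(k)=1$. Otherwise $J=J_j$, after exchanging $i$ and $j$ if necessary. Then $\mu_j(k)=1$ and $\mu_i(k)\ge\Gamma_{ij}$.

It remains to bound $\sum_k\mu_i(k)^2$. Nodes in the first case of the definition contribute at most $2h$. Fix a level of the tree, and list from left to right its nodes in the second case that have positive weight. Write the weight of the $l$th node as $m_l=\Gamma_{ij_l}$, where $\tp(J_{j_l})$ is that node. Two distinct subtrees rooted at the same level are separated by an element of $E$, namely the lowest common ancestor of their roots. Hence $k^-_{j_{l'}}-k^+_{j_l}\ge2(l'-l)$ for $l<l'$, and \eqref{eq:decay} gives $\Gamma_{j_lj_{l'}}\le2\cdot4^{-(l'-l)}$.

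Since $\Gamma\succeq0$, there are unit vectors $\nu_j$ with $\Gamma_{jj'}=\nu_j^\top\nu_{j'}$. Then
\[
\Big(\sum_lm_l^2\Big)^2=\Big(\nu_i^\top\sum_lm_l\nu_{j_l}\Big)^2\le\sum_{l,l'}m_lm_{l'}\Gamma_{j_lj_{l'}}\le\Big(1+4\sum_{u\ge1}4^{-u}\Big)\sum_lm_l^2=\frac73\sum_lm_l^2 .
\]
So each level contributes at most $7/3$, and the total is at most $2h+7h/3$.
\end{proof}

\subsection{The rounding and the upper bound}

\begin{proposition}\label{prop:round}
For every $(x,X)\in\cR_n^0$ there is a random vector $\xi\in[0,1]^n$, taking at most $4n+1$ values, such that for all $i,j\in[n]$,
\[
\E\xi_i=x_i,\qquad \Cov(\xi_i,\xi_j)\ge\Sigma_{ij},\qquad \Var\xi_i\le9h\,\Sigma_{ii}.
\]
\end{proposition}
\begin{proof}
Let $S=\{a_j,b_j:j\in[n]\}\cup\{2^k:k\in E\}$, so that $|S|\le4n$. Let $G_i$ be the least concave majorant of the tents
\[
\sigma_i\mu_i(k)T_s,\qquad k\in J_i,\quad s\in S\cap I_i\cap[2^k,2^{k+1}),
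\]
and put $\xi_i=x_i+G_i'(U)$, with the same $U$ for all $i$. Then $\E\xi=x$, and $\xi$ takes at most $|S|+1$ values. The right side of \eqref{eq:room} is concave, so it dominates $G_i$. Comparing slopes at $0$ and $1$ gives $-x_i\le G_i'\le1-x_i$, that is, $\xi_i\in[0,1]$.

For $s\in[2^k,2^{k+1})$ we have $T_s\le\sqrt2\,T_{2^{k+1/2}}$. Thus $G_i$ lies below the least concave majorant of the tents $\sqrt2\,\sigma_i\mu_i(k)T_{2^{k+1/2}}$, $k\in J_i$. Lemmas~\ref{lem:tent} and~\ref{lem:tree} give
\[
\Var\xi_i=\ip{G_i}{G_i}\le2\sigma_i^2\sum_k\mu_i(k)^2\le9h\sigma_i^2 .
\]

Finally, consider a pair $i,j$, possibly equal. If $I_i$ and $I_j$ are disjoint, say $b_i<a_j$, then $G_i\ge\sigma_iT_{b_i}$ and $G_j\ge\sigma_jT_{a_j}$. By Lemma~\ref{lem:tent}(a), \eqref{eq:tent} and \eqref{eq:decay},
\[
\ip{G_i}{G_j}\ge\sigma_i\sigma_j\,b_i/a_j\ge\Sigma_{ij}.
\]
If $I_i$ and $I_j$ meet, so do $J_i$ and $J_j$. Take $k$ from Lemma~\ref{lem:tree}. The scale $s=\max\{2^k,a_i,a_j\}$ lies in $S\cap I_i\cap I_j\cap[2^k,2^{k+1})$. Hence $\ip{G_i}{G_j}\ge\sigma_i\sigma_j\mu_i(k)\mu_j(k)\ip{T_s}{T_s}\ge\Sigma_{ij}$.
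\end{proof}

\begin{theorem}\label{thm:upper}
For every $n$, we have $\rho(\cR_n^0)\le9\log_2(4n)$. Moreover, for every $(x,X)\in\cR_n^0$ and every instance of \eqref{eq:qp}, one of the at most $4n+1$ values $\hat x$ of the vector in Proposition~\ref{prop:round} satisfies
\[
f(\hat x)\le L(x,X)+9h\sum_i\max\{Q_{ii},0\}\,\Sigma_{ii},
\]
where $h$ obeys \eqref{eq:h}. In particular, \eqref{eq:post} holds.
\end{theorem}
\begin{proof}
Let $K=9\log_2(4n)$ and $\xi'=x+(\xi-x)/\sqrt K\in[0,1]^n$. Then $\Cov(\xi_i',\xi_j')\ge\Sigma_{ij}/K$ and $\E(\xi_i')^2\le X_{ii}\le x_i$. Given $\xi'$, and independently for each $i$, replace $\xi_i'$ with probability $\pi_i$ by a Bernoulli variable of mean $\xi_i'$. This preserves the means and the mixed second moments. As $\pi_i$ goes from $0$ to $1$, the $i$th second moment goes from $\E(\xi_i')^2$ to $x_i$, so we can make it equal to $X_{ii}$. Hence $\mathcal T_K(x,X)\in\cM_n+\cD_n$.

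For the second claim, write $\E f(\xi)-L(x,X)=\sum_{i,j}Q_{ij}(\Cov(\xi_i,\xi_j)-\Sigma_{ij})$. Every bracket is nonnegative, so only diagonal terms with $Q_{ii}>0$ can be positive. Each of these is at most $9hQ_{ii}\Sigma_{ii}$.
\end{proof}

\begin{remark}
The full semidefinite constraint is essential: the pairwise relaxation of \citet{Bach18} has ratio at least $\sqrt{(n-1)/3}$. Take $x_1=1/2$ and $\sigma_1=2^{-n}$. For $j\ge2$ take $x_j/(1-x_j)=4^{j-1}$, $\sigma_j^2=x_j(1-x_j)$ and $\Sigma_{1j}=\sigma_1\sigma_j$, and let the other covariances vanish. This point satisfies \eqref{eq:cov} on every pair of coordinates. In a distribution with these means and variances, \eqref{eq:cov} bounds the correlation of $\xi_j$ and $\xi_k$ by $2^{-|j-k|}$ for $j,k\ge2$. By Cauchy--Schwarz, the $n-1$ correlations with $\xi_1$ sum to at most $\sqrt{3(n-1)}$, whereas the relaxation allows $n-1$.
\end{remark}

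\section{An $\Omega(\log n)$ ratio for every finite strengthening}\label{sec:lower}

\subsection{Feasible points near a vertex}

\begin{lemma}\label{lem:vertex}
Suppose that $Y=\left(\begin{smallmatrix}1&y^\top\\ y&Z\end{smallmatrix}\right)\in\mathbb S^{n+1}$ is positive definite and has positive entries. For every $\cG$ and $r$ as in Definition~\ref{def:fin}, there is a positive diagonal matrix $D$ with $(Dy,DZD)\in\cR_n(\cG,r)$.
\end{lemma}
\begin{proof}
We first extend $Y$ to all degrees. For exponents $\alpha\in\mathbb N^n$ with $|\alpha|\le2$, let $\lambda(\alpha)$ be the corresponding entry of $Y$, and put $\phi(\alpha)=0$. For $|\alpha|\ge3$, put $\phi(\alpha)=4^{|\alpha|}+\sum_i\alpha_i^2$ and $\lambda(\alpha)=T^{\phi(\alpha)}$, where $T$ is a parameter. We claim that for each $\gamma\in\mathbb N^n$, the matrix
\[
H_\gamma:=\big(\lambda(\alpha+\beta+\gamma)\big)_{|\alpha|,|\beta|\le r}
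\]
is positive definite for all large $T$. Let $\alpha\ne\beta$ with $|\alpha|\le|\beta|$ and $|2\beta+\gamma|\ge3$. Then
\begin{equation}\label{eq:phi}
\phi(\alpha+\beta+\gamma)<\tfrac12\phi(2\alpha+\gamma)+\tfrac12\phi(2\beta+\gamma).
\end{equation}
If $|2\alpha+\gamma|\ge3$, this follows from strict convexity. Otherwise $u:=|\alpha+\beta+\gamma|<|2\beta+\gamma|$, and the left side is at most $4^u+u^2<\frac12 4^{u+1}\le\frac12\phi(2\beta+\gamma)$.

Scale $H_\gamma$ to have unit diagonal. By \eqref{eq:phi}, all the entries just considered tend to zero as $T\to\infty$. The only other off-diagonal entries have $\gamma=0$ and $|\alpha|,|\beta|\le1$. So the limit is either the identity, or the direct sum of a diagonal scaling of $Y$ with an identity. This proves the claim.

Choose $\omega\in\R^n_{>0}$ with rationally independent coordinates. Each $g\in\cG$ has a unique term $c_g\xi^{\gamma_g}$ whose exponent minimizes $\omega^\top\gamma$. This term dominates $g(\epsilon^{\omega_1},\dots,\epsilon^{\omega_n})\ge0$ as $\epsilon\downarrow0$, so $c_g>0$. Fix $T$ with $H_{\gamma_g}\succ0$ for all $g\in\cG$, and define $\Lambda_\epsilon(\xi^\alpha)=\epsilon^{\omega^\top\alpha}\lambda(\alpha)$. As $\epsilon\downarrow0$,
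\[
\Big(\epsilon^{-\omega^\top(\alpha+\beta+\gamma_g)}\Lambda_\epsilon(g\,\xi^{\alpha+\beta})\Big)_{|\alpha|,|\beta|\le r}\ \longrightarrow\ c_gH_{\gamma_g}\succ0 .
\]
Hence $\Lambda_\epsilon$ satisfies Definition~\ref{def:fin} for small $\epsilon$, and we can take $D=\Diag(\epsilon^{\omega_1},\dots,\epsilon^{\omega_n})$.
\end{proof}

The proof uses only that $\cG$ is a finite set of nonzero polynomials nonnegative on the box. The lemma therefore also applies after reflecting any set of coordinates by $\xi_j\mapsto1-\xi_j$.

\subsection{The certificate and a separating submodular quadratic}

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The following certificate is constructed in Appendix~\ref{app}.

\begin{proposition}\label{prop:cert}
For each $d\in\{16,16^2,\dots\}$ there are a set $V$ of size $N\le2^{75d-1}$, a map $p:V\to\{0,-1,-2,\dots\}$, a nonnegative matrix $W\in\R^{V\times V}$, and unit vectors $\nu_i,\nu_i'$ $(i\in V)$ with these properties.
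\begin{enumerate}
\item[(a)] For all $i,j$, we have $\nu_i^\top\nu_j\ge0$ and $(\nu_i')^\top\nu'_j\ge0$.
\item[(b)] If $W_{ij}>0$, then $p(i)>p(j)$ and $\nu_i^\top\nu_j'=1/1025$. If $W_{ij}=0$, then $\nu_i^\top\nu_j'\le0$.
\item[(c)] The entries of $W$ sum to $Nd/2$.
\item[(d)] For each $\theta\in p(V)$, the submatrix of $W$ with rows $\{i:p(i)\ge\theta\}$ and columns $\{j:p(j)\le\theta\}$ has norm at most $3/2$.
\end{enumerate}
\end{proposition}

Fix $M\ge\max\{2,\,2\sqrt N\|W\|\}$ and put $s_i:=M^{2p(i)}\in(0,1]$. Property (d) yields a quadratic inequality whose constants do not depend on $d$.

\begin{lemma}\label{lem:valid}
If $\eta,z\in\R^V$ satisfy $\eta_i\ge0$ and $z_j\le1/s_j$ for all $i,j$, then
\[
F(\eta,z):=\|\eta\|^2+\|z\|^2+\sum_i\frac{\eta_i}{s_i}-\eta^\top Wz\ \ge\ 0 .
\]
\end{lemma}
\begin{proof}
Replacing $z$ by its positive part does not increase $F$, and the case $z=0$ is clear. So assume $z\ge0$ and $\zeta:=\|z\|>0$. We cover the nonnegative terms of $\eta^\top Wz$ by three groups.

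If $s_i\le1/(M\zeta)$, then $(Wz)_i\le\|W\|\zeta\le1/s_i$. These rows contribute at most $\sum_i\eta_i/s_i$.

If $s_j\ge M/\zeta$, then $z_j\le\zeta/M$. These columns contribute at most $\|\eta\|\|W\|\sqrt N\zeta/M\le\frac12\|\eta\|\zeta$.

Every remaining row $i$ and remaining column $j$ satisfy $s_j<M^2s_i$. Since $p$ is integer valued, this means $p(j)\le p(i)$. If any rows remain, apply (d) with $\theta$ the least value of $p$ on them. The third group then contributes at most $\frac32\|\eta\|\zeta$.

In total, $\eta^\top Wz\le\sum_i\eta_i/s_i+2\|\eta\|\zeta$, and $2\|\eta\|\zeta\le\|\eta\|^2+\|z\|^2$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Every finite strengthening $\cR$ of $\cR_n^0$ satisfies $\rho(\cR)\ge c_0\log_2n$, where $c_0=5\cdot10^{-8}$.
\end{theorem}
\begin{proof}
Since $\rho\ge1$, we may assume $\log_2n\ge1200$. Let $d$ be the largest power of $16$ with $75d\le\log_2n$, so that $d\ge16$ and $d>(\log_2n)/1200$. Take the certificate of Proposition~\ref{prop:cert}. As $2N\le n$, we can identify two disjoint sets $V_0,V_1\subseteq[n]$ with $V$. The means will be near $0$ on $V_0$ and near $1$ on $V_1$.

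Assign $\nu_i$ to $i\in V_0$ and $\nu_j'$ to $j\in V_1$. Assign to each remaining coordinate a unit vector orthogonal to all the others. Let $\Gamma\succ0$ be the average of the Gram matrix of these vectors and the identity. Let $\tilde\Gamma\succ0$ be obtained from $\Gamma$ by negating the rows and the columns indexed by $V_1$. Put $y_i=s_i$ on $V_0$, $y_j=1/s_j$ on $V_1$, and $y_k=1$ elsewhere, and let $Z=yy^\top+\tilde\Gamma$.

All entries of $Z$ are positive. By (a), it suffices to check $i\in V_0$ and $j\in V_1$, where $Z_{ij}=s_i/s_j-\Gamma_{ij}$. By (b), either $\Gamma_{ij}\le0$, or $\Gamma_{ij}=1/2050$ and $s_i/s_j>1$. Also $Z-yy^\top\succ0$, so Lemma~\ref{lem:vertex} applies. We use it with the coordinates in $V_1$ reflected, and then reflect back. This gives $D=\Diag(\sigma)$ and a point $(x,X)\in\cR$ with
\[
x_i=\sigma_is_i\ \ (i\in V_0),\qquad x_j=1-\sigma_j/s_j\ \ (j\in V_1),\qquad \Sigma=D\Gamma D .
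\]
Give each pair $i\in V_0$, $j\in V_1$ the weight $A_{ij}=W_{ij}/(\sigma_i\sigma_j)$, and give all other pairs weight zero. By (b) and (c),
\begin{equation}\label{eq:sdpval}
C_\cR(x,\sigma,A)\ge\sum_{i\in V_0,\,j\in V_1}W_{ij}\Gamma_{ij}=\frac{Nd}{4100}.
\end{equation}

For $\xi\in[0,1]^n$, define
\begin{equation}\label{eq:subst}
\eta_i=\xi_i/\sigma_i\ \ (i\in V_0),\qquad z_j=(\xi_j-x_j)/\sigma_j\ \ (j\in V_1).
\end{equation}
Then $\eta_i\ge0$ and $z_j\le1/s_j$. If $\xi$ is random with means $x_k$ and variances $\sigma_k^2$, then $\E\eta_i=s_i$, $\E\eta_i^2=1+s_i^2\le2$, $\E z_j=0$ and $\E z_j^2=1$. Lemma~\ref{lem:valid} gives
\[
\sum_{i\in V_0,\,j\in V_1}A_{ij}\Cov(\xi_i,\xi_j)=\E\,\eta^\top Wz\le2N+N+N .
\]
Thus $C_{\cM_n}(x,\sigma,A)\le4N$. By \eqref{eq:sdpval} and Proposition~\ref{prop:equiv}, $\rho(\cR)\ge d/16400\ge c_0\log_2n$.
\end{proof}

Since $\rho$ is monotone under inclusion, Theorems~\ref{thm:upper} and~\ref{thm:lower} prove \eqref{eq:main}.

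\begin{corollary}
For all sufficiently large $n$ and every finite strengthening $\cR$, there are an instance of \eqref{eq:qp} and a point $(x,X)\in\cR$ with
\[
\min_{[0,1]^n}f-L(x,X)\ \ge\ c_0\log_2n\sum_i\max\{Q_{ii},0\}\,\Sigma_{ii}\ >\ 0 .
\]
\end{corollary}
\begin{proof}
Use the point from the last proof. Let $f$ be $F$ after the substitution \eqref{eq:subst}, with the constant term removed. It is submodular because $W\ge0$, and $\sum_i\max\{Q_{ii},0\}\Sigma_{ii}=2N$. The quadratic $F$ is nonnegative on the box, while its linearization at $(x,X)$ is at most $4N-Nd/4100$. The left side is therefore at least $(d/8200-2)\cdot2N$. Finally, $d/8200-2\ge d/16400\ge c_0\log_2n$ for large $n$.
\end{proof}

\section{Conclusion}

The basic SDP relaxation of submodular BCQP misses $\cM_n+\cD_n$ by a factor $\Theta(\log n)$. Passing from pairwise semidefinite constraints to the full one lowers the ratio from $\Omega(\sqrt n)$ to $O(\log n)$. After that, finitely many cuts and finite levels of the moment hierarchy can gain only a constant factor. We have not optimized the constants, and the lower bound is an asymptotic statement. Definition~\ref{def:fin} does not cover arbitrary semidefinite lifts, and it remains open whether an instance-independent lift of polynomial size can have bounded ratio.

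\appendix
\section{Construction of the certificate (Proposition~\ref{prop:cert})}\label{app}

The matrix $W$ will be a sum of $d$ averaging operators, one for each digit of a lexicographic order. The $k$th operator keeps the first $k$ digits and randomizes the later ones. The $d$ operators therefore add up in total weight, but hardly reinforce one another across a single threshold. A curve over a fixed field lets us recognize the support of $W$ with constant correlation while keeping $\log N=O(d)$.

\medskip\noindent\textbf{The function field.} Let $q=256$. We use the following result of \citet{GS}: for each $d\in\{16,16^2,\dots\}$ there is a function field with constant field $\mathbb F_q$, genus $g<d$, and at least $15d$ rational places. Choose distinct rational places $P_\infty$ and $P_0$, and a set $\mathcal P$ of $12d$ further rational places. Let $\cL_1$ and $\cL_2$ be the Riemann--Roch spaces of the divisors $3dP_\infty$ and $6dP_\infty$. Their dimensions are at most $3d+1$ and $6d+1$. Products of two elements of $\cL_1$ lie in $\cL_2$. A nonzero element of $\cL_2$ has at most $6d$ zeros, so it vanishes on at most half of $\mathcal P$.

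Expand each $v\in\cL_2$ at $P_0$ as $\sum_{k\ge0}v_k\tau^k$, where $\tau$ is a local parameter. The resulting linear map $\cL_1\to\mathbb F_q[\tau]/(\tau^d)$ is onto. Indeed, its kernel is the space of the divisor $3dP_\infty-dP_0$, whose degree is $2d\ge2g-1$. By the Riemann--Roch theorem the kernel has codimension $d$. For $k=0,\dots,d-1$ choose $t_k\in\cL_1$ with $t_k\equiv\tau^k\pmod{\tau^d}$. For $w=(w_0,\dots,w_{d-1})\in\{0,1\}^d$ put $t(w)=\sum_kw_kt_k$.

\medskip\noindent\textbf{The matrix and the order.} Let $V=\{0,1\}^d\times\cL_1\times\cL_2$, so that $N\le2^{73d+16}\le2^{75d-1}$. For $i=(w,u,v)$ and $j=(w',u',v')$, call $(i,j)$ an \emph{edge of type $k$} if
\[
w=w'+e_k\ \text{ in }\mathbb Z^d\qquad\text{and}\qquad v-v'=t_k(u-u').
\]
Let $W^{(k)}$ have entry $1/|\cL_1|$ on the edges of type $k$ and zero elsewhere, and put $W=\sum_kW^{(k)}$. Each of the $N/2$ rows with $w_k=1$ has exactly one edge of type $k$ for each $u'\in\cL_1$. This proves (c).

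Associate with $i=(w,u,v)$ the word with the $d$ letters $(w_0,v_0),\dots,(w_{d-1},v_{d-1})$. Order the alphabet so that every $(0,\cdot)$ precedes every $(1,\cdot)$, and order words lexicographically. Let $p(i)$ be the rank of the word of $i$, shifted to be nonpositive. Along an edge $(i,j)$ of type $k$, the first $k$ letters agree, and $w_k=1>w_k'=0$. Hence $p(i)>p(j)$.

\medskip\noindent\textbf{Proof of (d).} Fix $\theta\in p(V)$. For $0\le l\le d$, let $S_l$ consist of the elements whose word has a longest common prefix of length $l$ with the word of rank $\theta$. Suppose that $(i,j)$ is an edge of type $k$ with $p(i)\ge\theta\ge p(j)$. The word of rank $\theta$ lies between two words with the same first $k$ letters, so it shares these letters. Thus $i\in S_l$ and $j\in S_m$ for some $l,m\ge k$.

Fix a row $i$ with $w_k=1$, and let $j$ be a uniformly random neighbor of type $k$. Then $u-u'$ is uniform on $\cL_1$, and hence uniform modulo $\tau^d$. So $(v'_k,\dots,v'_{d-1})$ is uniform on $\mathbb F_q^{d-k}$, and $j\in S_m$ with probability at most $q^{-(m-k)}$. The same argument applies to a fixed column. For $l,m\ge k$, the $S_l\times S_m$ block of $W^{(k)}$ therefore has row sums at most $q^{-(m-k)}$ and column sums at most $q^{-(l-k)}$. Its norm is at most their geometric mean, $16^{-(l-k)}16^{-(m-k)}$.

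Let $\eta$ be supported on $\{p\ge\theta\}$ and $z$ on $\{p\le\theta\}$. Cauchy--Schwarz in $k$ and Young's convolution inequality give
\[
|\eta^\top Wz|\le\sum_{k=0}^{d-1}\Big(\sum_{l\ge k}16^{k-l}\|\eta_{S_l}\|\Big)\Big(\sum_{m\ge k}16^{k-m}\|z_{S_m}\|\Big)\le\Big(\frac{16}{15}\Big)^2\|\eta\|\|z\| .
\]
This proves (d).

\medskip\noindent\textbf{The vectors.} We test the two conditions defining an edge separately, using nonnegative unit vectors. Let $\chi_0=(1,0)$ and $\chi_1=(1/2,\sqrt3/2)$, and let $\varepsilon_0,\dots,\varepsilon_{d+1}$ be the standard basis of $\R^{d+2}$. Writing $|w|=\sum_kw_k$, put
\[
\varphi_i^{1}=\chi_{w_0}\otimes\dots\otimes\chi_{w_{d-1}}\otimes\varepsilon_{|w|},\qquad
\psi_j^{1}=\chi_{w'_0}\otimes\dots\otimes\chi_{w'_{d-1}}\otimes\varepsilon_{|w'|+1}.
\]
Their inner product is $2^{-\|w-w'\|_1}$ if $|w|=|w'|+1$, and zero otherwise. It equals $1/2$ if $w=w'+e_k$ for some $k$, and is at most $1/8$ in all other cases.

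Let $\varphi_i^2$ and $\psi_j^2$ be the indicator vectors, scaled to unit length, of the following subsets of $\mathcal P\times\mathbb F_q^3$:
\begin{gather*}
\big\{(P,\,t(w)(P),\,u(P),\,v(P)):P\in\mathcal P\big\},\\
\big\{(P,\alpha,\beta,\gamma):\ \gamma-v'(P)=(\alpha-t(w')(P))(\beta-u'(P))\big\}.
\end{gather*}
These sets have sizes $|\mathcal P|$ and $q^2|\mathcal P|$. So $q\,(\varphi_i^2)^\top\psi_j^2$ is the fraction of $\mathcal P$ on which the function
\[
v-v'-(t(w)-t(w'))(u-u')\in\cL_2
\]
vanishes. This fraction is $1$ if the function is zero, and at most $1/2$ otherwise.

Put $\varphi_i=\varphi_i^1\otimes\varphi_i^2$ and $\psi_j=\psi_j^1\otimes\psi_j^2$. When $w=w'+e_k$ we have $t(w)-t(w')=t_k$. Hence $\varphi_i^\top\psi_j=1/512$ on edges, and $\varphi_i^\top\psi_j\le1/1024$ on all other pairs. Finally, define
\[
\nu_i=\frac{(32\varphi_i,\ 1)}{\sqrt{1025}},\qquad \nu_j'=\frac{(32\psi_j,\ -1)}{\sqrt{1025}} .
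\]
These are unit vectors, and (a) holds because $\varphi_i,\psi_j\ge0$. Moreover, $\nu_i^\top\nu_j'=(1024\,\varphi_i^\top\psi_j-1)/1025$. This equals $1/1025$ on edges and is nonpositive elsewhere, which completes (b). \qed

\end{document}
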